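\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\title{The Sharp Threshold for Exact Recovery of the Core\\ in Random Geometric Graphs of Dimension at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the core--periphery random geometric graph, \(n\) vertices have hidden uniform positions in \([0,1]^m\), and the members of a random core connect over a longer range than the other vertices. For \(m\ge2\), the degree needed to recover the core exactly was known at best up to a constant factor. We determine the sharp threshold for every fixed \(m\ge2\) and all fixed ratios of the radii, when the radii vanish and the core probability is \(p_n=n^{-t+o(1)}\to0\) with \(t\in[0,1)\). The threshold is the value of a variational problem over pairs of point densities that generate the same rooted graph. It is attained by counting finitely many subgraphs at each vertex. At logarithmic degrees below the threshold, the same problem gives the exponent of the least expected number of errors. We solve the problem when the ratio \(\nu\) of the core--periphery radius to the periphery radius is at most \(5/4\), and also for \(\nu\le3/2\) if \(t\ge1-1/m\). In these ranges, recovery fails through a single vertex that can change its label and position. For \(m=2,3\) and large \(\nu\), the threshold is strictly higher than this single-vertex value, because the whole neighbourhood of a core vertex can be redrawn around a peripheral one.
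\end{abstract}

\noindent\textbf{MSC:} 05C80, 60F10, 62H30, 52C25.\\
\textbf{Keywords:} random geometric graph, core--periphery structure, exact recovery, large deviations, rigidity.

\section{Introduction}\label{sec:intro}

Many networks are organised around a small group of vertices that reach farther than the rest, and identifying this core is a basic task of network analysis \cite{BE00,YS23}. Most statistical theory for this task assumes that edges are independent given the labels. Yuan \cite{Yuan} recently introduced a spatial model, the core--periphery random geometric graph (CP-RGG). Its vertices are uniform points of \([0,1]^m\), each in the core with probability \(p_n\). A pair with two, one or no core vertices is joined when its distance is below \(r_np_{11}\), \(r_np_{10}\) or \(r_np_{00}\), respectively. Only the graph is observed.

Yuan found the thresholds for detection and for almost exact recovery. For exact recovery, \cite{Yuan} gives a sharp threshold when \(m=1\), \(p_{11}=p_{10}\) and \(np_nr_n\to0\). For \(m\ge2\) and a core of polynomial size, it shows that the critical degree is of order \(\log n\), provided that \(p_{10}>2p_{00}\) or \(np_nr_n\to0\). The upper bound uses induced stars and degrees. The lower bound uses core vertices surrounded by an empty annulus, whose labels do not affect the graph. The two bounds differ by a factor of at least \(4^{m+1}\). Yuan also observes that stars can fail more often than the annulus is empty. This leaves open whether the empty annulus is the true obstruction.

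In block models, thresholds of this kind usually obey a single-vertex principle: all labels can be recovered as soon as each one can be recovered with everything else revealed. This holds for stochastic block models \cite{ABH16,AS15} and, under suitable connectivity conditions, for geometric models with \emph{observed} positions \cite{GNW24,GJ26}. For the geometric block model with hidden positions, the necessary and the sufficient conditions of \cite{GMPS23,YS26} do not match. One might try to estimate the positions first, as in \cite{DDHM}. Those estimates need a degree well above the connectivity threshold, whereas the periphery of the CP-RGG may be below that threshold when recovery becomes possible.

We determine the sharp threshold for all \(m\ge2\) and all fixed \(p_{11}\ge p_{10}>p_{00}\), when \(r_n\to0\) and \(p_n=n^{-t+o(1)}\to0\) with \(t\in[0,1)\) (Theorem~\ref{thm:main}). At logarithmic degree, some vertices see a point density far from uniform. Recovery fails precisely when the graph contains a core vertex and a peripheral vertex whose densities generate the same rooted graph. This criterion is a variational problem that does not involve \(n\).

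We then study that problem; Table~\ref{tab} lists the conclusions. For moderate \(\nu=p_{10}/p_{00}\), the single-vertex principle holds if the vertex is also allowed to move (Theorem~\ref{thm:explicit}). Moving does not help in the bulk, so for small cores the empty annulus gives the right constant. Moving does help at the boundary, which can then set the threshold even in the plane. For \(m=2,3\) and large \(\nu\), the principle is false (Theorem~\ref{thm:large}). The weakness that Yuan noticed in the star rule is then shared by every estimator.

\begin{table}[t]
\centering
\caption{The threshold is \(n(r_np_{00})^m=a_*\log n\), under assumption~\eqref{eq:A}. The single-vertex value \(a_0\) is defined in \eqref{eq:kappa}.}\label{tab}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Regime & Constant \(a_*\)\\
\midrule
all \(\nu>1\) & the variational formula \eqref{eq:astar}, and \(a_*\ge a_0\)\\
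\(\nu\le5/4\) & \(a_*=a_0\)\\
\(\nu\le3/2\), \(t\ge1-1/m\) & \(a_*=a_0=(1-t)/(V_m(\nu^m-1))\)\\
\(m\in\{2,3\}\), \(\nu\) large & \(a_*>a_0\), with explicit two-sided bounds\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} defines the model and the variational problem. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Model and profiles}\label{sec:model}

\subsection{Notation}

We write \(B(x,\rho)\) for the open Euclidean ball and \(V_m\) for the volume of \(B(0,1)\). For a measurable \(A\subseteq\R^m\), \(|A|\) is its volume and \(A^\circ\) is the set of its Lebesgue density points. For a set of vertices, \(|\cdot|\) is the cardinality. Let \(O_k=[0,\infty)^k\times\R^{m-k}\). As in \cite{Yuan}, \(s_m\) is the maximum size of a set of unit vectors in \(\R^m\) with all angles greater than \(\pi/3\); thus \(s_2=5\) and \(s_3=12\).

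\subsection{The graph model and recovery}

\begin{definition}[CP-RGG \cite{Yuan}]
Fix \(1>p_{11}\ge p_{10}>p_{00}>0\) and put \(p_{01}=p_{10}\). Take independent uniform points \(X_1,\dots,X_n\) of \([0,1]^m\) and, independently, i.i.d.\ Bernoulli\((p_n)\) labels \(Z_1,\dots,Z_n\). Join \(i\ne j\) when \(\|X_i-X_j\|<r_np_{Z_iZ_j}\). The core is \(C=\{i:Z_i=1\}\).
\end{definition}

An estimator \(\widehat C\) is a function of the graph and the parameters. It achieves \emph{exact recovery} if \(\P(\widehat C=C)\to1\).

From now on, lengths are measured in units of \(r_np_{00}\). The cube becomes \([0,L]^m\) with \(L=1/(r_np_{00})\). The intensity of the points and the two larger radii become
\[
\lambda=\lambda_n=n(r_np_{00})^m,\qquad \nu=p_{10}/p_{00},\qquad \bar\nu=p_{11}/p_{00}.
\]
A vertex with label \(z\) reaches peripheral vertices up to distance \(\rho_z\), where \(\rho_1=\nu\) and \(\rho_0=1\).

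\subsection{Profiles and ambiguous pairs}

A profile describes the point density, relative to \(\lambda\), as seen from a vertex at the origin.

\begin{definition}[Profile]
A \emph{domain} is a set \(\Omega=\{x\in\R^m:x_l\ge-b_l\text{ for all }l\}\) with \(b\in[0,\infty]^m\). Its \emph{type} is the number of finite \(b_l\). A \emph{profile} is a domain together with a measurable \(f\ge0\) that vanishes off \(\Omega\) and has finite \emph{cost}
\[
H(f)=\int_\Omega h(f(x))\,dx,\qquad h(u)=u\log u-u+1 .
\]
We denote the profile by \(f\) and its type by \(k(f)\).
\end{definition}

Since \(h\ge0\) and \(h(0)=1\), the cost is at least the volume of the vacant set \(\Omega\cap\{f=0\}\).

A \emph{pattern} is a connected graph \(F\) on \(\{0,1,\dots,j\}\), \(j\ge1\), with root \(0\). Given \(z\in\{0,1\}\) and points \(x_1,\dots,x_j\), join \(0\) to \(i\) if \(\|x_i\|<\rho_z\), and join \(i\) to \(i'\) if \(\|x_i-x_{i'}\|<1\). For a locally finite measure \(\mu\), put
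\[
T^z_F(\mu)=\mu^{\otimes j}\{(x_1,\dots,x_j):\text{this graph equals }F\}.
\]
We identify a profile \(f\) with the measure \(f\,dx\).

\begin{definition}[Ambiguous pair]
A pair of profiles \((f_1,f_0)\) is \emph{ambiguous} if \(T_F^1(f_1)=T_F^0(f_0)\) for every pattern \(F\).
\end{definition}

For \(a>0\), define
\begin{equation}\label{eq:astar}
\begin{gathered}
\alpha_z(f;a)=1-zt-\frac{k(f)}m-aH(f),\\
\psi(a)=\sup_{(f_1,f_0)\text{ ambiguous}}\min\{\alpha_1(f_1;a),\alpha_0(f_0;a)\},\qquad
a_*=\sup\{a>0:\psi(a)>0\}.
\end{gathered}
\end{equation}
Informally, when \(\lambda=a\log n\), about \(n^{\alpha_z(f;a)}\) vertices with label \(z\) see the profile \(f\). The function \(\psi\) is nonincreasing and depends only on \(m\), \(\nu\) and \(t\).

\section{Results}\label{sec:results}

We assume throughout that
\begin{equation}\label{eq:A}
m\ge2\text{ is fixed},\quad r_n\to0,\quad\liminf_{n\to\infty}nr_n^m>0,\quad p_n=n^{-t+o(1)}\to0\ \text{ with }t\in[0,1).
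\end{equation}

\subsection{The threshold for exact recovery}

For a pattern \(F\) on \(\{0,\dots,j\}\), let \(N_F(i)\) be \(\lambda^{-j}\) times the number of tuples of distinct vertices \((i,i_1,\dots,i_j)\) that induce \(F\). A \emph{counting estimator} is given by a finite family \(\mathcal F\) of patterns and two finite subsets of \(\R^{\mathcal F}\), none depending on \(n\). It declares \(i\) a core vertex when \((N_F(i))_{F\in\mathcal F}\) is closer to the first subset than to the second. If \(\lambda=O(\log n)\), then with high probability all degrees are \(O(\log n)\), and the estimator is computed from the adjacency lists in time \(n(\log n)^{O(1)}\).

\begin{theorem}[Sharp threshold]\label{thm:main}
Assume~\eqref{eq:A}. Then \(0<a_*<\infty\), and the following hold for each fixed \(\varepsilon\in(0,1)\).
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item \textup{(Recovery possible.)} If \(\lambda_n\ge(1+\varepsilon)a_*\log n\), some counting estimator satisfies \(\E|\widehat C\triangle C|\to0\), and so achieves exact recovery.
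\item \textup{(Recovery impossible.)} If \(\lambda_n\le(1-\varepsilon)a_*\log n\), then \(\P(\widehat C=C)\to0\) for every estimator.
\item \textup{(Number of errors.)} If \(\lambda_n/\log n\to a\in(0,a_*)\), then
\[
\min_{\widehat C}\E|\widehat C\triangle C|=n^{\psi(a)+o(1)}.
\]
\end{enumerate}
\end{theorem}

In particular, the threshold does not depend on \(p_{11}\). The family \(\mathcal F\) in part~(i) depends only on \(m,\nu,t\) and \(\varepsilon\). It comes from a compactness argument, and we give no bound on its size.

\subsection{Moderate ratios: a single vertex decides}

A core vertex at \(x\) has the same peripheral neighbours as a peripheral vertex at \(y\) if
\[
D(x,y)=B(x,\nu)\triangle B(y,1)
\]
contains no other vertex. The least volume of this set near a face of codimension \(k\), and the threshold that it predicts, are
\begin{equation}\label{eq:kappa}
\kappa_k=\inf_{x,y\in O_k}|D(x,y)\cap O_k|,\qquad a_0=\max_{0\le k<m}\frac{1-t-k/m}{\kappa_k}.
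\end{equation}
Here \(\kappa_0=V_m(\nu^m-1)\) is the volume of the annulus. For \(k\ge1\) we have \(\kappa_k<2^{-k}\kappa_0\): take \(x=0\) and move \(y\) slightly inwards.

\begin{theorem}[Explicit threshold]\label{thm:explicit}
For all \(\nu>1\), \(a_*\ge a_0\). Equality holds in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item \(\nu\le5/4\);
\item \(\nu\le3/2\) and \(t\ge1-1/m\).
\end{enumerate}
In both cases, \(\psi(a)=\max_{0\le k<m}(1-t-k/m-a\kappa_k)\) for \(a<a_*\).
\end{theorem}

In case~(b), the threshold in the original units is
\[
nr_n^m=\frac{\log(np_n)}{V_m(p_{10}^m-p_{00}^m)}.
\]
In the plane, case~(a) also has a closed form.

\begin{proposition}[The boundary constant in the plane]\label{prop:plane}
If \(m=2\) and \(1<\nu\le5/4\), then
\[
\kappa_1=\pi\Bigl(\frac{\nu^2}2-1\Bigr)+\arcsin(2w)+2\arcsin w-2\nu^2\arcsin\frac w\nu,
\qquad w=\frac\nu2\sqrt{\frac{4-\nu^2}{2\nu^2+1}}.
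\]
\end{proposition}

If the positions were observed, one could declare a vertex to be core when it has at least \(\delta\lambda\) neighbours at distance at least \(1\). By Chernoff's bound, for small \(\delta\) this succeeds once \(\lambda\ge(1+\varepsilon)\max_k2^k(1-t-k/m)\kappa_0^{-1}\log n\). In the plane this maximum is \((1-t)/\kappa_0\). With hidden positions, case~(a) gives \(a_*=\max\{(1-t)/\kappa_0,(\frac12-t)/\kappa_1\}\), and expanding the formula above gives \(\kappa_1/\kappa_0\to1/6\) as \(\nu\downarrow1\). So for \(t<2/5\) and \(\nu\) close to \(1\), hiding the positions strictly raises the threshold.

\subsection{Large ratios: the single-vertex principle fails}

Let \(d_m\) be the least covolume of a lattice in \(\R^m\) with minimum distance \(1\), and put
\[
A(w)=\max_{0\le k<m}\frac{1-t-k/m}{2^{-k}V_m\nu^m-w}.
\]

\begin{theorem}[Collective obstruction]\label{thm:large}
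There is a constant \(\nu_m\), depending only on \(m\), such that for \(\nu\ge\nu_m\),
\[
a_0=A(V_m),\qquad A(s_m2^{-m}V_m)\le a_*\le A(s_md_m).
\]
Hence \(a_*>a_0\) for \(\nu\ge\nu_m\) whenever \(s_m>2^m\), and in particular for \(m=2\) and \(m=3\).
\end{theorem}

For example, if \(m=2\), \(t\ge1/2\) and \(\nu\) is large, then
\[
\frac{1-t}{\pi\nu^2-\pi}=a_0<\frac{1-t}{\pi\nu^2-5\pi/4}\le a_*\le\frac{1-t}{\pi\nu^2-5\sqrt3/2}.
\]
The lower bound comes from core vertices whose neighbours lie in five well separated discs of diameter \(1\). These discs have more area than a unit disc. They form five cliques, however, and can be redrawn as five tiny clusters around a peripheral vertex. Outside the ranges of Theorem~\ref{thm:explicit} we have no closed form for \(a_*\). For large \(\nu\), the question is close to the generalised isodiametric problem of \cite{Pel}.

\section{Proofs}\label{sec:proofs}

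\paragraph{Proof strategy.} Above the threshold, the profiles that occur at core vertices and at peripheral vertices give disjoint compact sets of statistics, so finitely many patterns separate them (Lemmas~\ref{lem:compact} and~\ref{lem:count}). For the converse, we turn an ambiguous pair into a coupling that preserves adjacency (Lemma~\ref{lem:couple}). If the component of the root is unbounded, this coupling is an isometry outside a set of finite volume (Lemma~\ref{lem:rigid}). The two profiles can therefore be exchanged inside bounded windows without changing the graph. To evaluate \(a_*\), we bound the cost of every ambiguous pair by a flow to infinity in steps of length one (Lemma~\ref{lem:drain}).

Besides standard probability, we use the following finite form of the Beckman--Quarles theorem \cite{BQ53}.

\medskip\noindent\textbf{Tyszka's theorem} \cite[Theorem~1]{Tys00}. \emph{Let \(m\ge2\), and let \(x,y\in\R^m\) be at algebraic distance. There is a finite set containing \(x\) and \(y\) such that every map from this set to \(\R^m\) that preserves all unit distances also preserves the distance between \(x\) and \(y\).}

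\subsection{Lemmas}

\begin{lemma}[Compactness]\label{lem:compact}
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item Each \(T_F^z\) is continuous for vague convergence at every absolutely continuous measure.
\item Every sequence of profiles of bounded cost has a subsequence \((f^j)\) that converges vaguely to a profile \(f\) with \(k(f)\le k(f^j)\) for all \(j\) and \(H(f)\le\liminf H(f^j)\).
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set of tuples that produce \(F\) is bounded, because \(F\) is connected, and its boundary is Lebesgue null.

(b) Pass to a subsequence along which the vectors \(b\) have the same finite coordinates and converge in \([0,\infty]^m\). The limit defines a domain \(\Omega\) of no larger type. Since \(h\) is superlinear, the densities are locally uniformly integrable. A further subsequence therefore converges weakly in \(L^1_{\rm loc}\) to some \(f\) that vanishes off \(\Omega\). The integral of the convex function \(h\) over any compact subset of the interior of \(\Omega\) is weakly lower semicontinuous. Exhausting \(\Omega\) gives the bound on \(H(f)\).
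\end{proof}

\begin{lemma}[Separation by counts]\label{lem:count}
Let \(\beta_{z,k}\), for \(z\in\{0,1\}\) and \(0\le k\le m\), be nonincreasing in \(k\), with \(\beta_{z,0}\ge0\). Suppose that no ambiguous pair satisfies \(H(f_z)\le\beta_{z,k(f_z)}\) for both \(z\). Then there are \(R,\eta>0\) and a counting estimator with the following property. If \(\lambda\to\infty\), then for large \(n\), given that a vertex has label \(z\) and any fixed position within distance \(R\) of exactly \(k\) facets of the cube, it is misclassified with probability at most \(e^{-\lambda(\beta_{z,k}+\eta)}\).
\end{lemma}
\begin{proof}
\emph{Step 1: the estimator.} For a finite family \(\mathcal F\) and \(\eta>0\), let
\[
K_z=\bigl\{(T_F^z(f))_{F\in\mathcal F}:H(f)\le\beta_{z,k(f)}+2\eta\bigr\}.
\]
These sets are nonempty, and compact by Lemma~\ref{lem:compact}. They are disjoint for some \(\mathcal F\) and \(\eta\). Otherwise, let \(\mathcal F\) exhaust the patterns and let \(\eta\downarrow0\); Lemma~\ref{lem:compact} then produces an ambiguous pair that the hypothesis excludes. Let \(d=\dist(K_0,K_1)>0\), and use finite \(d/8\)-nets of \(K_1\) and \(K_0\) to define the estimator. Choose \(R\) larger than \(\bar\nu\) times the order of every pattern in \(\mathcal F\).

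\emph{Step 2: the empirical measure.} Condition on \(Z_i=z\) and \(X_i=x_n\), where \(x_n\) is any sequence of positions as in the statement. Let \(\mu_n\) be the restriction of \(\lambda^{-1}\sum_{j\ne i}\delta_{X_j-x_n}\) to the closed ball \(\bar B\) of radius \(R\) about \(0\). Suppose that it has \(M\) atoms, of which \(M_c\) come from core vertices. For a pattern with \(j\) non-root vertices,
\[
|N_F(i)-T_F^z(\mu_n)|\le\lambda^{-j}(j^2+jM_c)M^{j-1},
\]
since only tuples with a repetition or a core vertex are counted differently. Fix any \(K,\delta>0\). As \(p_n\to0\), Chernoff's bound gives \(M\le C_K\lambda\) and \(M_c\le\delta\lambda\) outside an event of probability \(e^{-K\lambda}\), for large \(n\). Take \(\delta\) small. Outside this event, a misclassification of \(i\) forces \(\mu_n\) into
\[
\mathcal E=\bigl\{\mu:\dist\bigl((T_F^z(\mu))_{F\in\mathcal F},K_z\bigr)\ge d/4\bigr\}.
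\]

\emph{Step 3: large deviations.} After reflecting coordinates and passing to a subsequence, the cube seen from \(x_n\) converges within \(\bar B\) to a domain \(\Omega\) of type \(k\). Since \(\lambda/n\to0\), every continuous \(\phi\) satisfies
\[
\lambda^{-1}\log\E e^{\lambda\int\phi\,d\mu_n}\to\int_{\Omega\cap\bar B}(e^\phi-1).
\]
The Legendre transform of the limit is \(\int_{\Omega\cap\bar B}h(f)\) at a measure with density \(f\) on \(\Omega\cap\bar B\), and is infinite at all other measures. The total masses are exponentially tight. Hence the large deviation upper bound holds at speed \(\lambda\) for weakly closed sets \cite[Theorem~4.5.3 and Lemma~1.2.18]{DZ}.

By Lemma~\ref{lem:compact}(a), a measure of finite rate in the closure of \(\mathcal E\) belongs to \(\mathcal E\). Extending its density by \(1\) on \(\Omega\setminus\bar B\) gives a profile of type \(k\) whose statistics lie outside \(K_z\). Its rate therefore exceeds \(\beta_{z,k}+2\eta\). The sequence \(x_n\) and the constant \(K\) were arbitrary, so the lemma follows.
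\end{proof}

The component of the root in a profile \(f_z\) is described by the increasing open sets
\[
U_z^1=B(0,\rho_z),\qquad U_z^{j+1}=U_z^1\cup\Bigl\{x:\int_{B(x,1)\cap U_z^j}f_z>0\Bigr\},\qquad U_z=\bigcup_jU_z^j .
\]
By construction,
\begin{equation}\label{eq:closed}
\int_{B(x,1)\cap U_z}f_z>0\quad\Longrightarrow\quad x\in U_z .
\end{equation}
We write \(\Omega_z\) for the domain of \(f_z\). The next lemma is a rooted, infinite-volume version of the uniqueness theorem for graph limits \cite{BCL10,DJ08}.

\begin{lemma}[Coupling]\label{lem:couple}
Let \((f_1,f_0)\) be ambiguous. There is a measure \(\Gamma\) on \(\Omega_1\times\Omega_0\), with marginal densities \(f_1\ind_{U_1}\) and \(f_0\ind_{U_0}\), such that all \((x,y),(x',y')\) in its support satisfy
\begin{equation}\label{eq:weak}
(\|x\|-\nu)(\|y\|-1)\ge0,\qquad(\|x-x'\|-1)(\|y-y'\|-1)\ge0 .
\end{equation}
Moreover, either both sets \(U_z\) are bounded (the \emph{finite case}), or both sets \(\Omega_z\setminus U_z\) are bounded (the \emph{infinite case}).
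\end{lemma}
\begin{proof}
For an integer \(q\), let \(\mathcal G_z^q\) be the rooted graph on the origin and a Poisson process of intensity \(qf_z\), with the adjacency rule used in \(T^z_F\). The \emph{depth} of a vertex is its graph distance from the root.

\emph{Step 1: the subgraphs of depth at most \(q\) have the same law.} Let \(F\) be a pattern on \(\{0,\dots,j\}\) of depth at most \(q\), or the root alone. For a tuple inducing \(F\), let \(Y\) count the other points adjacent to a vertex of depth less than \(q\) in \(F\). The tuple is the whole subgraph of depth at most \(q\) exactly when \(Y=0\). Write \(\ind\{Y=0\}=\sum_l(-1)^l\binom Yl\) and apply the Mecke formula. The probability that this subgraph is isomorphic to \(F\), as a rooted graph, equals
\[
\frac1{|\operatorname{Aut}F|}\sum_{l\ge0}\frac{(-1)^lq^{j+l}}{l!}\sum_{F'}T_{F'}^z(f_z).
\]
Here \(F'\) runs over the extensions of \(F\) by \(l\) vertices, each adjacent to a vertex of depth less than \(q\) in \(F\), and the statistic of the root alone is \(1\). The inner sum is at most \((\int_{B(0,\nu+q)}f_z)^{j+l}\), which justifies the expansion. By ambiguity, the result does not depend on \(z\).

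\emph{Step 2: a law of large numbers.} Fix \(j\), and give mass \(1/q\) to each non-root vertex of depth at most \(j\). We claim that this measure converges weakly, in probability, to \(f_z\ind_{U_z^j}\) as \(q\to\infty\). Almost surely all Poisson points lie in the support of \(f_z\,dx\). As the sets \(U_z^j\) are open, induction shows that vertices of depth at most \(j\) lie in \(U_z^j\).

The claim is clear for \(j=1\). If it holds for \(j\), then a point added at \(x\in U_z^{j+1}\) has depth at most \(j+1\) with probability tending to one. By the Mecke formula and dominated convergence, the expected number of points of \(U_z^{j+1}\) of larger depth is \(o(q)\). This proves the claim for \(j+1\).

\emph{Step 3: the limit.} Couple the two subgraphs in Step~1 so that they are isomorphic. Let \(\Gamma_q^j\) give mass \(1/q\) to each matched pair of positions of depth between \(1\) and \(j\). Pass to a subsequence along which the convergence in Step~2 is almost sure for all \(j\) and \(z\), and fix such an outcome. For each \(j\), the measures \(\Gamma_q^j\) have bounded mass and lie in a fixed compact set. Along a further subsequence they converge to measures \(\Gamma^j\), which increase with \(j\). Their supremum \(\Gamma\) has the required marginals. The inequalities \eqref{eq:weak} hold for matched pairs and pass to the limit.

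\emph{Step 4: the two cases.} Tile \(\Omega_z\) by congruent cubes of diameter less than \(1/2\). The set \(\Omega_z\cap\{f_z<1/2\}\) has finite volume. So \(f_z\) has infinite mass, and all cubes outside a large box have positive mass. These cubes form a connected family, since \(m\ge2\). If \(U_z\) is unbounded, one of them has positive mass within \(U_z\). By \eqref{eq:closed}, it and its neighbours lie in \(U_z\), and by iteration so do all of them. Thus either \(U_z\) is bounded and \(\Gamma\) is finite, or \(\Omega_z\setminus U_z\) is bounded and \(\Gamma\) is infinite.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
In the infinite case, there are an isometry \(g\) with \(g\Omega_1=\Omega_0\) and a \(\sigma\)-compact set \(G\subseteq\operatorname{supp}\Gamma\) of full \(\Gamma\)-measure with the following properties. Let \(S=\{x:(x,gx)\in G\}\). Let \(W_1\) and \(W_0\) be the first and second projections of \(\{(x,y)\in G:y\ne gx\}\). Then:
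\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item \(S\cup W_1=U_1\cap\{f_1>0\}\) up to a null set;
\item no point of \(S^\circ\) is at distance \(1\) from a point of \(W_1^\circ\);
\item the sets \(\Omega_1\setminus S\), \(W_1\) and \(W_0\) have finite volume.
\end{enumerate}
In particular, \(k(f_1)=k(f_0)\).
\end{lemma}

The vacant set of \(f_1\) may be dense, and \(\Gamma\) need not be carried by the graph of a map. We get around this by using density points, as in \cite{Fal81}, and randomly shifted lattices.

\begin{proof}
\emph{Step 1: unit distances are preserved.} For an open rational box \(I\subseteq\R^{2m}\), let \(I_1\) and \(I_0\) be the sets on which the two marginal densities of \(\Gamma|_I\) are positive. Call \((x,y)\) \emph{good} if \(x\in I_1^\circ\) and \(y\in I_0^\circ\) for every such box containing \((x,y)\). By Lebesgue's density theorem, \(\Gamma\)-almost every pair is good. Let \(G\) be a \(\sigma\)-compact set of good pairs of full measure, and let \(\Sigma\) be its first projection. Then \(\Sigma=U_1\cap\{f_1>0\}\) up to a null set. This gives (a), whatever \(g\) is, and shows that \(|\Omega_1\setminus\Sigma|<\infty\).

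We claim that
\begin{equation}\label{eq:sign}
\operatorname{sgn}(\|x-x'\|-1)=\operatorname{sgn}(\|y-y'\|-1)\qquad\text{for }(x,y),(x',y')\in G.
\end{equation}
Suppose that \(\|x-x'\|\le1<\|y-y'\|\). Choose \(I\ni(x,y)\) so small that all its second coordinates are at distance more than \(1\) from \(y'\). Since \(x\in I_1^\circ\), the set \(I_1\cap B(x',1)\) has positive volume. Thus \(I\) contains a point of the support whose first coordinate is in \(B(x',1)\), contrary to \eqref{eq:weak}. The same argument applies with the inequalities reversed, or with the two coordinates exchanged. These four cases prove \eqref{eq:sign}.

\emph{Step 2: an isometry on each shifted lattice.} For \(x\in\Sigma\), choose any \(\varphi(x)\) with \((x,\varphi(x))\in G\). By \eqref{eq:sign}, \(\varphi\) preserves unit distances. For an integer \(q\ge1\), let \(\mathcal T_q\) be the union of the finite sets given by Tyszka's theorem for all pairs in \(q^{-1}\{0,1,2\}^m\). If \(w+\mathcal T_q\subseteq\Sigma\), then \(\varphi\) agrees with a unique isometry on the block \(w+q^{-1}\{0,1,2\}^m\). Two such blocks that differ by one lattice step share an affinely spanning set, so their isometries agree.

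Consider the number of \(w\in u+q^{-1}\Z^m\) for which \(w+\mathcal T_q\) meets \(\Omega_1\setminus\Sigma\). Its integral over \(u\) in a fundamental domain is finite. So for almost every \(u\), it is finite for all \(q\); call such \(u\) \emph{regular}. The lattice points \(w\) with \(w+\mathcal T_q\subseteq\Omega_1\) remain connected after a large box is removed. For regular \(u\), all the remaining blocks therefore carry one isometry \(g_u\). It does not depend on \(q\), since each lattice contains \(u+\Z^m\). Consequently, for every \(w\in u+\mathbb Q^m\),
\begin{equation}\label{eq:far}
\varphi(w+j)=g_u(w+j)\quad\text{for all }j\in\Z^m\text{ with }\min_lj_l\text{ large enough}.
\end{equation}

\emph{Step 3: the isometries coincide.} Let \(u,u'\) be regular, and write \(g_u(x)=A_ux+c_u\). Take \(w\in u+\mathbb Q^m\) and \(w'\in u'+\mathbb Q^m\). By \eqref{eq:sign} and \eqref{eq:far}, when \(\min_lj_l\) is large,
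\[
\|w-w'\|<1\iff\|g_u(w+j)-g_{u'}(w'+j)\|<1 .
\]
Choosing \(\|w-w'\|<1\) shows that \((A_u-A_{u'})j\) stays bounded, so \(A_u=A_{u'}\). The equivalence now says that \(\|v\|<1\) if and only if \(\|A_uv+c_u-c_{u'}\|<1\), for a dense set of \(v\). Hence \(c_u=c_{u'}\). Call the common isometry \(g\), and put \(\Omega'=\Omega_1+(2,\dots,2)\). By \eqref{eq:far}, \(|S\cap\Omega'|=\infty\).

\emph{Step 4: proof of (b).} Let \((x,y)\in G\) with \(y\ne gx\). By \eqref{eq:sign}, a point of \(S\) on the unit sphere about \(x\) also lies on the unit sphere about \(g^{-1}y\ne x\). Such points have zero surface measure. By Fubini's theorem, \(|W_1\cap(S-e)|=0\) for almost every unit vector \(e\). If \(x\in W_1^\circ\) and \(x+e_0\in S^\circ\) for a unit vector \(e_0\), this volume would be positive for all \(e\) near \(e_0\). This proves (b).

\emph{Step 5: \(W_1\) has finite volume.} The set \(\mathcal V=\Omega_1\setminus(S^\circ\cup W_1^\circ)\) has finite volume. Tile \(\Omega'\) by congruent cubes of diameter less than \(1/2\), and let \(Q^*\) be the closed \(1\)-neighbourhood of a cube \(Q\). Every \(v\in B(0,1)\) is a sum \(e+e'\) of two unit vectors. If \(x\in W_1^\circ\cap Q\) and \(x+v\in S^\circ\), then \(x+e\in\mathcal V\) by (b). For fixed \(v\), such points \(x\) therefore have volume at most \(|\mathcal V\cap Q^*|\). Integrating over \(v\) gives
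\begin{equation}\label{eq:cubes}
|W_1\cap Q|\,|S\cap Q'|\le V_m|\mathcal V\cap Q^*|
\end{equation}
whenever \(Q'\) equals or is adjacent to \(Q\). The right-hand sides are summable over \(Q\).

Outside a large box, it follows that exactly one of \(S\) and \(W_1\) fills at least a third of each cube, and that it is the same one for adjacent cubes. It is thus the same for all these cubes. If it were \(W_1\), then \eqref{eq:cubes} with \(Q'=Q\) would give \(|S\cap\Omega'|<\infty\), contrary to Step~3. So it is \(S\), and \eqref{eq:cubes} gives \(|W_1\cap\Omega'|<\infty\).

Now take \(e=m^{-1/2}(1,\dots,1)\) and an integer \(J\ge2\sqrt m\). By (b), \(W_1^\circ+e\subseteq W_1^\circ\cup\mathcal V\). Hence
\[
W_1^\circ\subseteq\bigl((W_1^\circ\cap\Omega')-Je\bigr)\cup\bigcup_{j=1}^J(\mathcal V-je).
\]
Thus \(W_1\) and \(\Omega_1\setminus S\) have finite volume.

\emph{Step 6: the second domain.} Exchange the coordinates in Steps~1--5. This gives an isometry \(g'\) such that, outside a set of finite volume, each \(y\in\Omega_0\) has \(g'y\) as its unique partner in \(G\). Since \(|gS|=\infty\), we have \(g'=g^{-1}\) on a set of positive volume, and hence everywhere. So \(W_0\) and \(\Omega_0\triangle g\Omega_1\) have finite volume. Both \(\Omega_0\) and \(g\Omega_1\) are translates of closed convex cones, and rescaling shows that the cones are equal. Two distinct translates of \(O_k\) differ by infinite volume when \(m\ge2\). Therefore \(\Omega_0=g\Omega_1\).
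\end{proof}

Say that a Borel set \(E\subseteq\Omega\) \emph{drains} if there is a Borel field \(\theta\) of unit vectors on \(E\) such that the maps \(\tau_j(x)=x+j\theta(x)\), \(j\ge0\), take \(E\) into \(\Omega\) and satisfy
\begin{equation}\label{eq:drain}
\sum_{j\ge0}|\tau_j^{-1}(A)|\le|A|\qquad\text{for every Borel set }A.
\end{equation}
The following subsets of a domain drain:
\begin{enumerate}[label=(D\arabic*),itemsep=1pt]
\item a set contained in a slab \(\{c\le x_1<c+1\}\);
\item if \(\Omega=\R^m\), a set contained in \(\{0<\dist(x,K)<1\}\), with \(K\) compact and convex;
\item a subset of \(o+O_k\subseteq\Omega\) that omits \(o\) and meets each ray from \(o\) within a half-open interval of length \(1\).
\end{enumerate}
Indeed, take for \(\theta\) the gradient of \(x_1\), \(\dist(x,K)\) or \(\|x-o\|\), respectively. The images \(\tau_j(E)\) are then disjoint. Gradients of convex functions are monotone, so \(\|\tau_jx-\tau_jx'\|\ge\|x-x'\|\). Each \(\tau_j^{-1}\) is thus \(1\)-Lipschitz and does not increase volume, which gives \eqref{eq:drain}.

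\begin{lemma}[Cost of an ambiguous pair]\label{lem:drain}
For every ambiguous pair there is a point \(y\in\Omega_1\) such that \(H(f_1)\ge|E|\) for each draining set \(E\subseteq D(0,y)\cap\Omega_1\). In particular, \(H(f_1)\ge c\) for a constant \(c=c(m,\nu)>0\).
\end{lemma}

The set \(E\) itself need not be vacant. The proof shows that almost every path from \(E\) to infinity has to visit the vacant set.

\begin{proof}
In the infinite case, take \(S\) and \(W_1\) from Lemma~\ref{lem:rigid}, and put \(y=g^{-1}(0)\). By the first inequality in \eqref{eq:weak}, \(S\cap D(0,y)\) is null.

In the finite case, put \(y=0\), \(S=\{f_1>0\}\setminus U_1\) and \(W_1=\{f_1>0\}\cap U_1\). Again \(S\) avoids \(D(0,y)\), and \(|\Omega_1\setminus S|<\infty\). The conclusion of Lemma~\ref{lem:rigid}(b) also holds. Otherwise some point of \(S\) would be at distance less than \(1\) from a point of \(W_1^\circ\), contrary to \eqref{eq:closed}.

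In both cases, almost every \(x\in E\) lies outside \(S^\circ\). By \eqref{eq:drain}, for almost every \(x\) the sequence \((\tau_jx)\) eventually stays in \(S^\circ\) and avoids any prescribed null set. Let \(w\) be its last term outside \(S^\circ\). It is at distance \(1\) from a point of \(S^\circ\), so \(w\notin W_1^\circ\). In the infinite case, \eqref{eq:closed} also gives \(w\in U_1\). Hence \(f_1(w)=0\) for almost every \(x\), in both cases. Applying \eqref{eq:drain} to the vacant set gives
\[
|E|\le|\Omega_1\cap\{f_1=0\}|\le H(f_1).
\]

For the last assertion, note that \(O_m\subseteq\Omega_1\). The function \(y\mapsto|D(0,y)\cap O_m|\) is continuous, and is at least \(2^{-m}V_m\nu^m\) for large \(\|y\|\). It never vanishes, because spheres of different radii share no open piece. So it has a positive infimum. Finally, \(D(0,y)\) is covered by at most \(2\nu+3\) slabs as in (D1).
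\end{proof}

\begin{lemma}[Nearby centres suffice]\label{lem:balls}
Put \(\sigma=\sqrt{\nu^2-1}\). For all \(x,y\), there is a point \(y'\) on the segment \([x,y]\) with \(\|x-y'\|\le\sigma\) and \(D(x,y')\subseteq D(x,y)\).
\end{lemma}
\begin{proof}
We may assume \(x=0\) and \(y=se\), with \(\|e\|=1\) and \(s>\sigma\). Put \(y'=(\sigma^2/s)e\) and \(\vartheta=\sigma^2/s^2\in(0,1)\). For every \(w\),
\[
\|w-y'\|^2-1=(1-\vartheta)(\|w\|^2-\nu^2)+\vartheta(\|w-y\|^2-1).
\]
So a point in both \(B(0,\nu)\) and \(B(y,1)\) lies in \(B(y',1)\), and a point in neither lies outside \(B(y',1)\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}

\paragraph{The constant is positive and finite.} For \(x,y\in O_k\), let \(f\) be the indicator of \(O_k\setminus D(x,y)\). Then \(f(\cdot+x)\) and \(f(\cdot+y)\), on the domains \(O_k-x\) and \(O_k-y\), form an ambiguous pair. Both have type \(k\) and cost \(|D(x,y)\cap O_k|\). Hence
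\begin{equation}\label{eq:single}
\psi(a)\ge\max_{0\le k<m}(1-t-k/m-a\kappa_k),\qquad a_*\ge a_0>0.
\end{equation}
Lemma~\ref{lem:drain} gives \(\kappa_k\ge c\) and \(\psi(a)\le1-t-ac\), so \(a_*<\infty\).

\paragraph{An error bound.} A uniform point is within distance \(R\) of exactly \(k\) facets with probability \(O(L^{-k})=O((\lambda/n)^{k/m})\). The estimator of Lemma~\ref{lem:count} therefore satisfies
\begin{equation}\label{eq:risk}
\E|\widehat C\triangle C|\le\sum_{z,k}n^{1-zt-k/m+o(1)}\,\lambda\,e^{-\lambda(\beta_{z,k}+\eta)}.
\end{equation}

\paragraph{Part (i).} Put \(a=(1+\varepsilon)a_*\) and \(\beta_{z,k}=(1-zt-k/m)_+/a\). Suppose that an ambiguous pair has \(H(f_z)\le\beta_{z,k(f_z)}\) for both \(z\). As \(H(f_1)>0\), we get \(1-t-k(f_1)/m\ge aH(f_1)>0\), so \(k(f_1)<m\). If \(k(f_0)=m\), then \(H(f_0)=0\), so \(f_0=1\) on \(\Omega_0\) and we are in the infinite case. This contradicts \(k(f_0)=k(f_1)\). Thus \(k(f_0)<m\), and both \(\alpha_z(f_z;a')\) are positive for every \(a'<a\). This is impossible because \(a>a_*\).

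Lemma~\ref{lem:count} therefore applies. For \(\lambda\ge a\log n\), the bound \eqref{eq:risk} is at most \(n^{o(1)}\lambda e^{-\eta\lambda}\to0\).

\paragraph{Upper bound in part (iii).} Take \(\gamma\in(\psi(a),1-t)\) and \(\beta_{z,k}=(1-zt-k/m-\gamma)/a\). The hypothesis of Lemma~\ref{lem:count} holds by the definition of \(\psi\), and \eqref{eq:risk} is at most \(n^{\gamma+o(1)}\). Let \(\gamma\downarrow\psi(a)\). \hfill\(\square\)

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}

Let \(a<a_*\), so that \(\psi(a)>0\), and suppose that \(\lambda\le(a+o(1))\log n\). Fix \(\gamma\in(0,\psi(a))\). We show that every estimator satisfies
\begin{equation}\label{eq:goal}
\E|\widehat C\triangle C|\ge(\tfrac12-o(1))n^\gamma,\qquad\P(\widehat C=C)\to0 .
\end{equation}
This proves part~(ii) and completes part~(iii). Choose an ambiguous pair and \(\delta>0\) with
\begin{equation}\label{eq:room}
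\alpha_z(f_z;a)>\gamma+2a\delta,\qquad z=0,1.
\end{equation}
In particular, \(k_z:=k(f_z)<m\).

\paragraph{Step 1: localisation.} In the infinite case, move the second profile by \(g^{-1}\). Then \(\Omega_0=\Omega_1\), the isometry becomes the identity, and the roots are at \(x_1=0\) and \(x_0=g^{-1}(0)\). In the finite case, put \(x_1=x_0=0\). Take \(R\) so large that \(B(0,R-1)\) contains both roots and the two bounded sets of Lemma~\ref{lem:couple}. Define the windows \(A_z=\Omega_z\cap B(0,R+\bar\nu)\).

For \(M>0\), let \(\widetilde\Gamma\) be the restriction of \(\Gamma\) to the pairs with \(f_1(x)\le M\) and \(f_0(y)\le M\) such that either \(x,y\in B(0,R)\) or \(x=y\in B(0,R+\bar\nu)\). Let \(u_1,u_0\) be its marginal densities, and put
\[
v_z=\min(f_z,M)\ind_{A_z\setminus U_z},\qquad\phi_z=u_z+v_z\le M .
\]
We claim that \(R\) and \(M\) can be chosen so that
\begin{equation}\label{eq:cost}
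\int_{A_z}h(\phi_z)\le H(f_z)+\delta,\qquad z=0,1.
\end{equation}
First take \(M=\infty\). In the finite case, \(\phi_z=f_z\) on \(A_z\). In the infinite case, \(\phi_z\le f_z\), with equality on \(A_z\setminus W_z\), and \(\phi_z\uparrow f_z\) almost everywhere as \(R\to\infty\). Also \(h(\phi_z)\le h(f_z)+\ind_{W_z}\) on \(A_z\). Since \(|W_z|<\infty\), the integrals converge to \(H(f_z)\) by dominated convergence. Fix a large \(R\) and let \(M\to\infty\), now dominating by \(h(f_z)+1\) on the bounded window. This proves \eqref{eq:cost}.

\paragraph{Step 2: sites.} A \emph{site of kind \(z\)} is a set \(o+A_z\) that equals \([0,L]^m\cap B(o,R+\bar\nu)\). The point \(o\) has \(m-k_z\ge1\) free coordinates, and \(L=n^{1/m+o(1)}\). Put \(N=\lfloor n^\gamma\rfloor\). We can choose \(N\) pairs of families of sites, all sites disjoint, such that each pair has one family of each kind and a family of kind \(z\) has size
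\[
J_z=\bigl\lfloor L^{m-k_z}/(N\log n)\bigr\rfloor=n^{1-k_z/m-\gamma+o(1)}.
\]
In the infinite case, the two kinds are the same and \(J_0=J_1\).

The sites cover a fraction \(q=o(1)\) of the cube. The total variation distance between Binomial\((n,q)\) and Poisson\((nq)\) is at most \(q\) \cite{BH84}. Up to \(o(1)\) in total variation, the model can thus be generated as follows. Put independent Poisson processes of intensity \(\lambda\), with Bernoulli\((p_n)\) labels, in the sites. Add independent uniform labelled points outside the sites until there are \(n\) points. Then number all points uniformly at random. The event that the sites contain more than \(n\) points has probability \(o(1)\) and will be ignored.

\paragraph{Step 3: planting is undetectable.} Let \(\Delta_z=A_z\cap B(x_z,(\log n)^{-2})\). To \emph{plant form \(z\)} in a site, replace its contents by a root of label \(z\), uniform in \(\Delta_z\), and an independent Poisson process of peripheral points of intensity \(\lambda\phi_z\), both translated to the site. Let \(\ell\) be the density of this law \(\mathbb Q_z\) with respect to the original law of the site.

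With \(\mathbb Q_z\)-probability \(1-o(1)\), the root is the only point in \(\Delta_z\). In that case,
\[
\ell=\frac{\exp\bigl(\lambda\int_{A_z}(1-\phi_z)\bigr)}{\lambda|\Delta_z|\,p_n^z(1-p_n)^{1-z}}\prod_w\frac{\phi_z(w)}{1-p_n},
\]
where \(w\) runs over the non-root points. Under \(\mathbb Q_z\), the sum \(\sum_w\log\phi_z(w)\) has mean \(\lambda\int\phi_z\log\phi_z\) and variance \(O(\lambda)\). The expected number of points is \(O(\log n)\), \(p_n\to0\), and \(\lambda|\Delta_z|=n^{o(1)}\). Hence
\[
\log\ell=zt\log n+\lambda\int_{A_z}h(\phi_z)+o(\log n)
\]
in \(\mathbb Q_z\)-probability. By \eqref{eq:cost}, \(\mathbb Q_z(\ell>K)\to0\) for \(K=n^{zt+aH(f_z)+2a\delta}\).

Now plant form \(z\) in a uniformly chosen site of a family of kind \(z\). The density of the resulting law is the average of \(J_z\) independent copies of \(\ell\). Under the original law, \(\ell\ind\{\ell\le K\}\) has mean \(1-\mathbb Q_z(\ell>K)\) and variance at most \(K\). Therefore
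\[
\E\Bigl|\frac1{J_z}\sum_{s=1}^{J_z}\ell_s-1\Bigr|\le2\mathbb Q_z(\ell>K)+\sqrt{K/J_z}\to0,
\]
by \eqref{eq:room}. So planting independently in any fixed number of families changes the joint law of positions and labels by \(o(1)\) in total variation.

\paragraph{Step 4: two configurations with one graph.} Fix a pair of families, and choose a uniform site \(s_z\) from the family of kind \(z\). A \emph{cluster} consists of a root and a Poisson process of intensity \(\lambda\widetilde\Gamma\), each of whose atoms \((x,y)\) is one peripheral vertex. In form \(1\), this vertex is placed at \(x\), and the root is a core vertex uniform in \(\Delta_1\). In form \(0\), it is placed at \(y\), and the root is a peripheral vertex uniform in \(\Delta_0\).

Take two independent clusters, and independent Poisson processes \(Y_z\) of peripheral points with intensities \(\lambda v_z\). A cluster in form \(z\), together with \(Y_z\), has law \(\mathbb Q_z\). We build two configurations on the same vertices. In both, \(Y_z\) accompanies the cluster that is in form \(z\).
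\begin{itemize}[itemsep=2pt]
\item In \(\omega\), the first cluster is in form \(1\) at \(s_1\), and the second is in form \(0\) at \(s_0\).
\item In \(\omega'\), the first cluster is in form \(0\) and the second is in form \(1\). In the finite case the clusters trade sites, so \(Y_1\) and \(Y_0\) stay in place. In the infinite case the clusters keep their sites, so \(Y_1\) and \(Y_0\) trade sites.
\end{itemize}
The two sites hold the same total number of points in \(\omega\) and \(\omega'\). We may therefore use the same remaining points and the same random numbering in both. By Steps~2 and~3, each configuration has a law within \(o(1)\) of the CP-RGG. For \(\omega'\) in the infinite case, this uses that the two kinds of sites coincide.

We check that the graphs agree with probability \(1-o(1)\). As \(\phi_z\le M\), moving a root from its position in \(\Delta_z\) to \(x_z\) changes an edge with probability \(O(\lambda(\log n)^{-2})=o(1)\). So suppose that the roots are at \(x_z\). Then, almost surely:
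\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item Edges within a cluster agree, by \eqref{eq:weak} and the absolute continuity of the marginals.
\item Edges within \(Y_z\) agree, because \(Y_z\) is at most translated.
\item No edge joins \(Y_z\) to the cluster it accompanies, by \eqref{eq:closed} and the definition of \(U_z^1\).
\item A vertex whose position or label changes lies, in both configurations, in the ball \(B(o,R)\) of its site. It therefore has no neighbour outside that site.
\end{enumerate}
These facts cover all pairs of vertices.

\paragraph{Step 5: conclusion.} The root of the first cluster has different labels in \(\omega\) and \(\omega'\), and lies in a site of the chosen pair of families in both. When the graphs agree, every estimator misclassifies it in one of the two configurations. So under the CP-RGG, with probability at least \(\frac12-o(1)\), some vertex located in this pair of families is misclassified. The error term is uniform over the \(N\) pairs. Summing over them gives the first claim in \eqref{eq:goal}.

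For the second claim, apply Step~4 independently to a fixed number \(j\) of pairs. This gives \(2^j\) configurations with distinct cores. Each has a law within \(o(1)\) of the CP-RGG, and with probability \(1-o(1)\) they all have the same graph. Thus \(2^j\P(\widehat C=C)\le1+o(1)\). Since \(j\) is arbitrary, the claim follows. \hfill\(\blacksquare\)

\subsection{Proof of Theorem~\ref{thm:explicit}}

The lower bounds on \(a_*\) and \(\psi\) are in \eqref{eq:single}. For the upper bounds, it suffices to show that \(H(f_1)\ge\kappa_k\) for every ambiguous pair whose type \(k=k(f_1)\) satisfies \(1-t-k/m>0\). Let \(y\) be given by Lemma~\ref{lem:drain}.

\paragraph{Case (b).} Here \(k=0\), so \(\Omega_1=\R^m\). Let \(K\) be the closed convex hull of
\[
B(0,\nu-1)\cup\bigl(B(0,\nu)\cap B(y,1)\bigr).
\]
Its diameter is at most \(\max(2,2\nu-1)=2\), so \(|K|\le V_m\) by the isodiametric inequality. The set \(E=B(0,\nu)\setminus K\) is contained in \(D(0,y)\), and it drains by (D2). Hence \(H(f_1)\ge|E|\ge V_m(\nu^m-1)=\kappa_0\).

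\paragraph{Case (a).} By Lemma~\ref{lem:balls}, there is a point \(y'\in\Omega_1\) with \(\|y'\|\le\sigma\le3/4\) and \(D(0,y')\subseteq D(0,y)\). Order the coordinates so that the first \(k\) are the constrained ones. Define \(o_l=\min(0,y'_l)\) for \(l\le k\), and \(o_l=y'_l\) for \(l>k\). Then \(o+O_k\) lies in \(\Omega_1\) and contains \(0\) and \(y'\). So \(E=D(0,y')\cap(o+O_k)\) has volume at least \(\kappa_k\). It remains to check (D3).

The vectors \(u=-o\) and \(v=y'-o\) have disjoint supports, so \(\|u\|^2+\|v\|^2\le\sigma^2\). In particular, \(o\) lies in both balls. For a unit vector \(e\in O_k\), let \(\ell_1\) and \(\ell_0\) be the distances at which the ray from \(o\) in direction \(e\) leaves \(B(0,\nu)\) and \(B(y',1)\). Since \(v\cdot e\ge0\),
\[
\nu-\|u\|\le\ell_1\le\nu+\|u\|,\qquad\sqrt{1-\|v\|^2}\le\ell_0\le1+\|v\|.
\]
The function \(s\mapsto s-\sqrt{1-\sigma^2+s^2}\) is increasing. Therefore
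\[
\ell_1-\ell_0\le\nu+\|u\|-\sqrt{1-\sigma^2+\|u\|^2}\le\nu+\sigma-1\le1 .
\]
Also \(\ell_0-\ell_1\le1-\nu+\sqrt2\,\sigma\le1\), because \(\nu^2\le2\). The ray meets \(E\) in the half-open interval between \(\ell_0\) and \(\ell_1\). Thus \(E\) drains, and \(H(f_1)\ge\kappa_k\). \hfill\(\blacksquare\)

\subsection{Proof of Theorem~\ref{thm:large}}

\paragraph{The single-vertex value.} For \(x,y\in O_k\), comparing volumes gives \(|D(x,y)\cap O_k|\ge2^{-k}V_m\nu^m-V_m\). If \(\nu\ge1+\sqrt m\), then \(O_k\cap B(0,\nu)\) contains a unit ball, so equality is attained. Hence \(a_0=A(V_m)\).

\paragraph{The lower bound.} Fix \(k<m\). For large \(\nu\), place \(s_m\) balls of diameter \(1\) in \(O_k\cap B(0,\nu-1)\), at mutual distances greater than \(1\). On the domain \(O_k\), let \(f_1\) be the indicator of the union of these balls and \(O_k\setminus B(0,\nu)\). Then
\[
H(f_1)=2^{-k}V_m\nu^m-s_m2^{-m}V_m .
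\]
By the definition of \(s_m\), the ball \(B(0,1)\) contains \(s_m\) small balls, of diameter less than \(1\), at mutual distances greater than \(1\). On the domain \(\R^m\), let \(f_0\) spread mass \(2^{-m}V_m\) uniformly on each of them, vanish on the rest of \(B(0,2)\), and equal \(1\) elsewhere.

In both profiles, the component of the root consists of \(s_m\) cliques of mass \(2^{-m}V_m\), all joined to the root and not to each other. So the pair is ambiguous. The cost \(H(f_0)\) does not depend on \(\nu\). For large \(\nu\) it is at most \(H(f_1)\), and then \(\alpha_0(f_0;a)\ge\alpha_1(f_1;a)\) for all \(a\). Thus \(a_*\ge(1-t-k/m)/H(f_1)\). Maximise over \(k\).

\paragraph{The upper bound.} Let \((f_1,f_0)\) be ambiguous, and let \(F\) be the star with the root as centre and \(s_m+1\) leaves. The ball \(B(0,1)\) does not contain \(s_m+1\) points at mutual distances at least \(1\) \cite[Lemma~5]{Yuan}. Hence \(T_F^1(f_1)=T_F^0(f_0)=0\). It follows that \(\Sigma=\{f_1>0\}\cap B(0,\nu)\) does not have \(s_m+1\) density points at mutual distances greater than \(1\).

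Every translate of a lattice with minimum distance greater than \(1\) thus has at most \(s_m\) points in \(\Sigma^\circ\). Averaging over translates, as in Blichfeldt's lemma, and optimising the lattice gives \(|\Sigma|\le s_md_m\). Therefore
\[
H(f_1)\ge|\Omega_1\cap B(0,\nu)|-s_md_m\ge2^{-k(f_1)}V_m\nu^m-s_md_m,
\]
and \(a_*\le A(s_md_m)\). Finally, \(A\) is strictly increasing as long as its denominators are positive, which gives the last assertion. \hfill\(\blacksquare\)

\subsection{Proof of Proposition~\ref{prop:plane}}

On each line parallel to the boundary of \(O_1\), the two discs cut out intervals, whose symmetric difference is shortest when they are concentric. So we may take \(x\) and \(y\) on a common normal. Moving both towards the boundary, until one of them reaches it, does not increase \(|D(x,y)\cap O_1|\). If \(y\) is on the boundary, this area is at least \(\kappa_0/2>\kappa_1\). By Lemma~\ref{lem:balls}, we may therefore take \(x=0\) and \(y=(s,0)\) with \(0\le s\le\sigma<1\).

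Since \(B(y,1)\setminus B(0,\nu)\subseteq O_1\), the area is
\[
\Phi(s)=\tfrac12\pi\nu^2-|B(y,1)\cap O_1|+2|B(y,1)\setminus B(0,\nu)|.
\]
Let \(2w(s)\) be the length of the common chord of the two circles. Thus \(w(s)=0\) for \(s\le\nu-1\), and \(w(s)^2=\nu^2-\frac14(s+\sigma^2/s)^2\) otherwise. Then \(\Phi'(s)=4w(s)-2\sqrt{1-s^2}\), which is increasing on \([0,\sigma]\). It vanishes at \(s=\sigma^2/\sqrt{2\nu^2+1}\), where \(2w=\sqrt{1-s^2}\) and \(w\) has the stated value. The formula for circular segments gives
\begin{align*}
|B(y,1)\cap O_1|&=\pi-\arccos s+s\sqrt{1-s^2},\\
|B(y,1)\setminus B(0,\nu)|&=\arcsin w-\nu^2\arcsin(w/\nu)+sw .
\end{align*}
Substituting, with \(\arccos s=\arcsin(2w)\), gives the result. \hfill\(\square\)

\end{document}
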